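# A Short Proof of $o(1/t)$ Convergence in General Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wang and Wang (2026) showed that federated gradient tracking converges at the rate $o(1/t)$ for smooth convex losses, however heterogeneous the clients' data are. This paper gives a short, self-contained proof of their theorem that makes no estimate of client drift. In each round, the clients run gradient descent on convex functions that average to the global loss and lie above one common tangent plane. Averaging the classical gradient descent inequality over the clients then gives a single inequality, from which both monotonicity and summability of the errors follow. The proof covers more than the original stepsize range and gives an explicit last-iterate bound. We also shorten the proof of the companion theorem for IID data, and we determine the best absolute constant in the non-IID stepsize condition.

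## 1 Introduction

In federated learning, clients train a shared model by taking several local steps between rounds of communication with a server (McMahan et al., 2017). When the data are non-IID, these steps pull the clients toward different minimizers. Methods such as SCAFFOLD (Karimireddy et al., 2020) and FedLin (Mitra et al., 2021) counter this client drift by correcting the local gradients. With exact gradients, they reach an $O(1/t)$ error after $t$ rounds on smooth convex problems.

For centralized gradient descent, Lee & Wright (2019) sharpened $O(1/t)$ to $o(1/t)$ by observing that the errors are both monotone and summable. Liu et al. (2026) carried this rate over to federated learning. Their main result (their Theorem 3) concerns a gradient-tracking form of the FedLin update and places no restriction on heterogeneity. Its proof first bounds the distance of every local iterate from the server model. That bound is then propagated through separate estimates for descent and for summability.

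We start instead from the known view of a corrected local run as minimizing a linearly shifted loss (Mahajan et al., 2013; Shamir et al., 2014; Jiang et al., 2024). The closest analysis is that of Tovmasyan et al. (2026) for SCAFFOLD. They apply the endpoint inequality of gradient descent to each shifted loss, as we do. To return to the global loss, they use Hessian similarity and the disagreement between the clients' endpoints. We replace that comparison by a lower bound that all the shifted losses share, namely the tangent plane of the global loss. Since this bound is affine, it commutes with the server's averaging.

The paper makes three contributions.

- **We prove the non-IID theorem of Liu et al. (2026) at full strength from one inequality** (Theorem 2 and Lemma 3). The whole proof consists of Appendix C and the two elementary lemmas proved in Appendix A.
- With the same two lemmas, we give a short proof of their $o(1/t)$ theorem for FedAvg under IID data (Theorem 1).
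- By one further estimate, we extend the non-IID result to $\alpha\tau L<2$, where $\alpha$ is the stepsize, $\tau$ the number of local steps and $L$ the mean smoothness constant. The constant $2$ cannot be increased (Theorem 3).

The first contribution does not depend on the other two.

## 2 Preliminaries

**Notations** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\mathbb{R}^n$. A differentiable function is $M$-smooth if its gradient is $M$-Lipschitz. The server model in round $t\ge1$ is $\bar x(t)$, and $\bar x(1)$ is arbitrary.

### 2.1 Problem Settings

The clients $i\in\mathcal S=\{1,\dots,N\}$ hold losses $f_i:\mathbb{R}^n\to\mathbb{R}$ and jointly minimize

$$f(x)=\frac1N\sum_{i=1}^N f_i(x). \tag{1}$$

Our assumptions are those of Liu et al. (2026).

**Assumption 1.** *Each $f_i$ is $L_i$-smooth. Hence $f$ is $L$-smooth with $L=\frac1N\sum_iL_i$.*

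**Assumption 2.** *Each $f_i$ is convex, and $f$ has a minimizer $x^*$.*

We put $L_{\max}=\max_iL_i$ and $\Delta(t)=f(\bar x(t))-f(x^*)$. Recall that every convex $M$-smooth function $\phi$ satisfies

$$0\le \phi(v)-\phi(u)-\langle\nabla\phi(u),v-u\rangle\le \frac M2\|v-u\|^2\qquad\text{for all }u,v. \tag{2}$$

We need two classical lemmas, both proved in Appendix A. The first is a form of the criterion used by Lee & Wright (2019). The second is the usual endpoint inequality of gradient descent (see, e.g., Beck & Teboulle (2009)).

**Lemma 1.** *Suppose that $\Delta(t)\ge0$ is nonincreasing, and that $\Delta(t+1)\le V(t)-V(t+1)$ for all $t\ge1$, where $V(t)\ge0$. Then $\Delta(t+1)\le V(1)/t$ and $t\Delta(t)\to0$.*

**Lemma 2.** *Let $\phi$ be convex and $(1/\alpha)$-smooth, and let $u_{k+1}=u_k-\alpha\nabla\phi(u_k)$. For every $k\ge0$ and every $z\in\mathbb{R}^n$,*

$$2\alpha k\,\{\phi(u_k)-\phi(z)\}\le\|u_0-z\|^2-\|u_k-z\|^2. \tag{3}$$

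In Lemma 2, the function $\phi$ need not have a minimizer or be bounded below.

## 3 Convergence under IID Data

Liu et al. (2026) model IID data by the strong growth condition.

**Assumption 3.** *For some $\eta>0$, all $i\in\mathcal S$ and all $x\in\mathbb{R}^n$ satisfy $\|\nabla f_i(x)\|\le\eta\|\nabla f(x)\|$.*

### 3.1 Algorithm Description

**Algorithm 1 (FedAvg).** In round $t$, client $i$ starts from $x_{i,0}=\bar x(t)$ and computes

$$x_{i,k+1}=x_{i,k}-\alpha\nabla f_i(x_{i,k}),\qquad k=0,\dots,\tau-1.$$

The next server model is $\bar x(t+1)=\frac1N\sum_ix_{i,\tau}$.

### 3.2 Convergence Analysis

**Theorem 1.** *Let Assumptions 1, 2 and 3 hold, and let $\alpha>0$ satisfy*

$$\alpha L_{\max}\le1,\qquad \alpha\tau L\le1,\qquad \alpha\eta L(\tau-1)<1. \tag{4}$$

*Then the errors $\Delta(t)$ of Algorithm 1 are nonincreasing, and $t\Delta(t)\to0$.*

*Proof.* Given in Appendix B. □

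**Remark 1.** Theorem 1 of Liu et al. (2026) assumes

$$\alpha<\min\Big\{\frac1{\tau L_{\max}},\ \frac{8\tau}{L(2\tau+\eta(\tau-1))^2+4\eta L\tau(\tau-1)}\Big\}. \tag{5}$$

The first bound in (5) gives the first two conditions in (4). The second denominator is at least $8\eta L\tau(\tau-1)$, which gives the third. Their theorem is therefore a special case of Theorem 1.

## 4 Convergence under non-IID Data

### 4.1 Algorithm Description

We now drop Assumption 3 and study the gradient-tracking method of Liu et al. (2026).

**Algorithm 2.** In round $t$, client $i$ starts from $x_{i,0}=\bar x(t)$ and $y_{i,0}=\nabla f(\bar x(t))$. For $k=0,\dots,\tau-1$, it computes

$$x_{i,k+1}=x_{i,k}-\alpha y_{i,k}, \tag{6}$$

$$y_{i,k+1}=y_{i,k}+\nabla f_i(x_{i,k+1})-\nabla f_i(x_{i,k}). \tag{7}$$

The next server model is $\bar x(t+1)=\frac1N\sum_ix_{i,\tau}$.

### 4.2 Convergence Analysis

**Theorem 2 (Main theorem).** *Let Assumptions 1 and 2 hold, and let $\alpha>0$ satisfy*

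$$\alpha L_{\max}\le1,\qquad\alpha\tau L<1. \tag{8}$$

*Then the errors of Algorithm 2 are nonincreasing, and*

$$\lim_{t\to\infty}t\,\{f(\bar x(t))-f(x^*)\}=0 .$$

*Moreover, for every $t\ge1$,*

$$\Delta(t+1)\le\frac1t\Big\{\frac{\|\bar x(1)-x^*\|^2}{2\alpha\tau}+\frac{\alpha\tau L}{1-\alpha\tau L}\,\Delta(1)\Big\}. \tag{9}$$

*Proof.* Given in Appendix C. □

**Remark 2.** Theorem 3 of Liu et al. (2026) asserts the same limit under

$$0<\alpha<\min\Big\{\frac1{L_{\max}},\ \frac{2}{(5\tau-1)L}\Big\}. \tag{10}$$

Since $5\tau-1\ge4\tau$, condition (10) forces $\alpha\tau L<1/2$. Theorem 2 thus contains their theorem, with the same mean constant $L$.

Theorem 2 follows from one inequality for a whole round.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $\alpha>0$ satisfy $\alpha L_{\max}\le1$. Write $h=\alpha\tau$, and let $x=\bar x(t)$ and $x^+=\bar x(t+1)$ be consecutive iterates of Algorithm 2. For every $z\in\mathbb{R}^n$,*

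$$2h\,\{f(x^+)-f(z)\}\le\|x-z\|^2-\|x^+-z\|^2+hL\|x^+-x\|^2. \tag{11}$$

The lemma is also proved in Appendix C, by the following idea. Client $i$ runs gradient descent on the function obtained from $f_i$ by exchanging its tangent plane at $x$ for that of $f$. We apply (3) to this function, bound its value at the endpoint from below by the tangent plane, and average over the clients. In the resulting inequality (11), the choice $z=x$ gives monotonicity and the choice $z=x^*$ gives summability.

Lemma 3 puts no restriction on $\tau$. The condition $\alpha\tau L<1$ enters only through monotonicity, and a finer descent estimate relaxes it.

**Theorem 3.** *Theorem 2 remains true when $\alpha\tau L<1$ is weakened to $\alpha\tau L<2$ and the denominator $1-\alpha\tau L$ in (9) is replaced by $2-\alpha\tau L$. Conversely, for every $c>2$, Algorithm 2 diverges on some instance satisfying Assumptions 1 and 2 with $\alpha L_{\max}\le1$ and $\alpha\tau L<c$.*

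*Proof.* Given in Appendix D. □

### 4.3 Comparison with Existing Results

The original proof occupies displays (33)–(56) of Liu et al. (2026). In their numbering, it uses nonexpansiveness of the gradient step to obtain the drift bound (36) by induction. From this it derives the inner-product estimate (43), the bound (47) on the accumulated gradients, and the descent inequality (56). The proof of Theorem 2 needs none of these steps. It never bounds the norm of a gradient or the displacement of a client, and it uses smoothness and convexity only through (2).

Tovmasyan et al. (2026) also avoid bounding the displacement from the server model. They treat stale corrections and stochastic gradients, which we do not, and their guarantee is for the averaged iterate. Their stepsize depends on a Hessian similarity constant $\delta$, defined by

$$\frac1N\sum_i\|\nabla(f_i-f)(u)-\nabla(f_i-f)(v)\|^2\le\delta^2\|u-v\|^2\qquad\text{for all }u,v.$$

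This is an advantage for similar clients. However, the losses in Appendix D require $\delta\ge\sqrt{N-1}\,L$, so a constant bound on $\alpha\tau\delta$ does not cover the range (10). Table 1 collects the conditions.

**Table 1:** Analyses of corrected local steps for convex losses with exact gradients. Every row also needs $\alpha$ to be at most $1/L_{\max}$.

| Analysis | Condition on the round | Rate | Treatment of local steps |
|---|---|---|---|
| Mitra et al. (2021) | $\alpha\tau L_{\max}\le1/10$ | $O(1/t)$ | drift bound |
| Tovmasyan et al. (2026), for SCAFFOLD | $\alpha\tau\delta\le1/(3\sqrt2)$ | $O(1/t)$ | endpoint inequality and similarity |
| Liu et al. (2026) | $\alpha\tau L<2\tau/(5\tau-1)$ | $o(1/t)$ | drift bound |
| Theorem 2 | $\alpha\tau L<1$ | $o(1/t)$ | endpoint inequality and tangent plane |
| Theorem 3 | $\alpha\tau L<2$ | $o(1/t)$ | the same, with a finer descent estimate |

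## 5 Conclusion

The $o(1/t)$ rate of federated gradient tracking follows from the basic inequality of centralized gradient descent. The corrected local losses share a tangent plane, so this inequality survives averaging with one extra term, which depends only on the movement of the server model. We have considered exact gradients and a common stepsize. The additional results of Liu et al. (2026) on stochastic gradients and client-specific stepsizes do not assert an $o(1/t)$ rate and are not revisited here.

## A Proofs of the Supporting Lemmas

*Proof of Lemma 1.* By monotonicity and telescoping,

$$t\Delta(t+1)\le\sum_{s=1}^t\Delta(s+1)\le V(1).$$

In particular, $\sum_s\Delta(s)$ converges. Hence $\frac t2\Delta(t)\le\sum_{t/2<s\le t}\Delta(s)\to0$. □

*Proof of Lemma 2.* Apply (2) at $u=u_j$, using the upper bound with $v=u_{j+1}$ and the lower bound with $v=z$. Since $\alpha\nabla\phi(u_j)=u_j-u_{j+1}$, subtracting gives

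$$\phi(u_{j+1})-\phi(z)\le\langle\nabla\phi(u_j),u_{j+1}-z\rangle+\frac{\|u_{j+1}-u_j\|^2}{2\alpha}=\frac{\|u_j-z\|^2-\|u_{j+1}-z\|^2}{2\alpha}.$$

Taking $z=u_j$ shows that $\phi(u_j)$ is nonincreasing. For general $z$, sum over $0\le j<k$ and use $\phi(u_k)\le\phi(u_{j+1})$. □

## B Proof of Theorem 1

For FedAvg we keep the drift-based plan of Liu et al. (2026) and shorten it with Lemma 2. Write $x=\bar x(t)$, $x^+=\bar x(t+1)$, $g=\nabla f(x)$, $h=\alpha\tau$ and $\rho=\alpha\eta L(\tau-1)<1$.

Convexity and Assumption 3 give $f_i(x)-f_i(x_{i,k})\le\eta\|g\|\,\|x_{i,k}-x\|$. Lemma 2 with $z=x$ gives $\|x_{i,k}-x\|^2\le2\alpha k\{f_i(x)-f_i(x_{i,k})\}$. Together they yield

$$\|x_{i,k}-x\|\le2\alpha k\eta\|g\|,\qquad f_i(x)-f_i(x_{i,\tau})\le2h\eta^2\|g\|^2. \tag{12}$$

We have $x^+=x-hd$, where $d=\frac1{N\tau}\sum_i\sum_{k=0}^{\tau-1}\nabla f_i(x_{i,k})$. By Assumption 1 and (12),

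$$\|d-g\|\le\frac1{N\tau}\sum_i\sum_{k=0}^{\tau-1}2\alpha k\eta L_i\|g\|=\rho\|g\|.$$

Since $hL\le1$, the upper bound in (2) now gives

$$\Delta(t)-\Delta(t+1)\ge h\langle g,d\rangle-\frac h2\|d\|^2=\frac h2\big(\|g\|^2-\|d-g\|^2\big)\ge\frac h2(1-\rho^2)\|g\|^2. \tag{13}$$

Thus $\Delta(t)$ is nonincreasing.

Next apply Lemma 2 to $f_i$ with $k=\tau$ and $z=x^*$, insert the second bound in (12), and average over $i$. By convexity of the squared norm,

$$\Delta(t+1)\le\Delta(t)\le\frac{\|x-x^*\|^2-\|x^+-x^*\|^2}{2h}+2h\eta^2\|g\|^2.$$

By (13), Lemma 1 applies with $V(t)=\frac1{2h}\|\bar x(t)-x^*\|^2+\frac{4\eta^2}{1-\rho^2}\Delta(t)$. □

## C Proofs of Lemma 3 and Theorem 2

*Proof of Lemma 3.* Let $\ell(u)=f(x)+\langle\nabla f(x),u-x\rangle$ be the tangent plane of $f$ at $x$, and define

$$\phi_i(u)=\ell(u)+\big[f_i(u)-f_i(x)-\langle\nabla f_i(x),u-x\rangle\big]. \tag{14}$$

The bracket is nonnegative by convexity, and its mean over $i$ is $f(u)-\ell(u)$. Therefore

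$$\phi_i\ge\ell,\qquad\frac1N\sum_i\phi_i=f.$$

Since $\phi_i-f_i$ is affine, $\phi_i$ is convex and $(1/\alpha)$-smooth. Telescoping (7) gives

$$y_{i,k}=\nabla f(x)+\nabla f_i(x_{i,k})-\nabla f_i(x)=\nabla\phi_i(x_{i,k}),$$

so (6) is gradient descent on $\phi_i$ started at $x$. By Lemma 2 and $\ell\le\phi_i$,

$$2h\,\{\ell(x_{i,\tau})-\phi_i(z)\}\le\|x-z\|^2-\|x_{i,\tau}-z\|^2.$$

Average over $i$. As $\ell$ is affine and the squared norm is convex,

$$2h\,\{\ell(x^+)-f(z)\}\le\|x-z\|^2-\|x^+-z\|^2.$$

Finally, $f(x^+)\le\ell(x^+)+\frac L2\|x^+-x\|^2$ by (2). This proves (11). □

*Proof of Theorem 2.* Taking $z=x$ in (11) gives

$$(1-hL)\|x^+-x\|^2\le2h\,\{\Delta(t)-\Delta(t+1)\}. \tag{15}$$

Since $hL<1$, the sequence $\Delta(t)$ is nonincreasing. Now take $z=x^*$ in (11) and bound its last term by (15), as Lee & Wright (2019) do for the proximal gradient method. This gives

$$\Delta(t+1)\le V(t)-V(t+1),\qquad\text{where}\quad V(t)=\frac{\|\bar x(t)-x^*\|^2}{2h}+\frac{hL}{1-hL}\,\Delta(t).$$

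Lemma 1 yields both (9) and $t\Delta(t)\to0$. □

## D Proof of Theorem 3

**Convergence.** Keep the notation of Appendix C. It suffices to prove (15) with $2-hL$ in place of $1-hL$, because the rest of that proof then applies with the same replacement.

We use the standard strengthening of convexity

$$\phi_i(v)-\phi_i(u)\ge\langle\nabla\phi_i(u),v-u\rangle+\frac\alpha2\|\nabla\phi_i(v)-\nabla\phi_i(u)\|^2. \tag{16}$$

It follows from (2) by comparing the lower bound based at $u$ with the upper bound based at $v$, both evaluated at $v-\alpha(\nabla\phi_i(v)-\nabla\phi_i(u))$.

We sum (16) around a cycle, as in the usual proof that convex gradients are cyclically monotone. For $0\le k\le\tau-2$, the pair $(u,v)=(x_{i,k+1},x_{i,k})$ gives

$$\phi_i(x_{i,k})-\phi_i(x_{i,k+1})\ge\frac\alpha2\big(\|y_{i,k}\|^2+\|y_{i,k+1}\|^2\big).$$

Since $x_{i,\tau-1}=x_{i,\tau}+\alpha y_{i,\tau-1}$ and $y_{i,0}=\nabla f(x)$, the pair $(u,v)=(x,x_{i,\tau-1})$ gives

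$$\phi_i(x_{i,\tau-1})-\phi_i(x)\ge\langle\nabla f(x),x_{i,\tau}-x\rangle+\frac\alpha2\big(\|y_{i,0}\|^2+\|y_{i,\tau-1}\|^2\big).$$

The left-hand sides sum to zero. Hence, using the Cauchy–Schwarz inequality in the second step,

$$\langle\nabla f(x),x-x_{i,\tau}\rangle\ge\alpha\sum_{k=0}^{\tau-1}\|y_{i,k}\|^2\ge\frac1h\|x_{i,\tau}-x\|^2.$$

Averaging over $i$ gives $\langle\nabla f(x),x-x^+\rangle\ge\frac1h\|x^+-x\|^2$. The upper bound in (2) then yields the required inequality,

$$(2-hL)\|x^+-x\|^2\le2h\,\{\Delta(t)-\Delta(t+1)\}.$$

**Divergence.** Let $n=1$ and $N\ge3$. Take $f_1(u)=Nu^2/2$ and $f_i=0$ for $i\ge2$, with $L_1=N$ and $L_i=0$ for $i\ge 2$. Then $f(u)=u^2/2$ and $L=1$. Choose $\alpha=1/N$ and $\tau=2N+3$, so that $\alpha L_{\max}=1$ and $\alpha\tau L=2+3/N$.

In a round starting from $x$, client 1 moves to $x-x/N$ and stays there, because $y_{1,1}=0$. Every other client ends at $x-\tau x/N$. Thus

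$$x^+=\Big(1-\frac{1+(N-1)\tau}{N^2}\Big)x=-\Big(1+\frac{N-2}{N^2}\Big)x.$$

The iterates diverge from every nonzero starting point. For large $N$ we have $\alpha\tau L=2+3/N<c$, as required. □
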